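# Minimax estimation of the ruin probability under low-frequency observation when the characteristic function decays polynomially

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the ruin probability of a Lévy risk process without Brownian component from $n$ increments observed at a fixed spacing. The premium rate and the Lévy measure are unknown. We assume that the premium rate and the third moment of the Lévy measure are bounded, that the mean profit is bounded away from zero, and that the modulus of the characteristic function of an increment lies between two multiples of $(1+s^2)^{-\beta/2}$. When the constants in these bounds are wide enough, we determine the exact order of the minimax mean integrated squared error for every $\beta\ge0$. It is $n^{-1}$ for $\beta<3/2$, $n^{-1}\log n$ for $\beta=3/2$, $n^{-4/(2\beta+1)}$ for $3/2<\beta\le7/2$, and $n^{-3/(2\beta-1)}$ for $\beta\ge7/2$. A single estimator, which uses the constants of the class but not $\beta$, attains all these rates.

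*Keywords:* Lévy risk model, Ruin probability, Low-frequency observation, Minimax rate, Adaptive estimation.

## 1. Introduction

The ruin probability is a basic measure of an insurer's solvency; see Asmussen and Albrecher (2010). Its nonparametric estimation from individual claims was studied by Frees (1986), Hipp (1989) and Pitts (1994), among others. Zhang and Yang (2013) and Shimizu and Zhang (2017) treat Lévy surplus processes sampled at high frequency. The problem is harder when the surplus is recorded at a fixed spacing, because the claims within one period cannot be told apart.

Zhang and Yang (2014) studied this low-frequency problem. Their Theorem 1 assumes a finite fourth moment and bounds the mean integrated squared error according to the decay of the characteristic function $\phi$ of an increment. If $|\phi|$ is bounded away from zero (their Class I), the best tuning gives $n^{-1/4}$. If $|\phi(s)|\asymp(1+s^2)^{-\beta/2}$ (their Class II), no admissible tuning gives better than $n^{-\min\{1/4,\,1/(2\beta+2)\}}$. Under exponential decay (their Class III) the bound is logarithmic. In this paper we find the optimal rates in Classes I and II.

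Both classes exclude a Brownian component, so the surplus at time $t$ is $u+X_t$ with
$$X_t=ct-S_t,$$
where $S$ is a driftless subordinator with Lévy measure $\nu$. Put $\mu_k=\int_0^\infty x^k\nu(dx)$ and assume $m:=c-\mu_1>0$. The ruin probability is
$$\psi(u)=\mathbb P\Big(\inf_{t\ge0}(u+X_t)<0\Big),\qquad u\ge0 .$$
A change of the time unit does not affect $\psi$, so we take the sampling interval to be one. We observe $Z_k=X_k-X_{k-1}$, $k=1,\dots,n$, and write $\phi(s)=\mathbb Ee^{isZ_1}$.

Consider the models with $c\le K$, $m\ge1/K$, $\mu_3\le K$ and $e^{-K}\le(1+s^2)^{\beta/2}|\phi(s)|\le e^K$. For $K\ge2\beta+2$ we prove that the minimax mean integrated squared error has the exact order
$$
r_n=r_n(\beta)=\begin{cases}
n^{-1},&0\le\beta<3/2,\\
n^{-1}\log n,&\beta=3/2,\\
n^{-4/(2\beta+1)},&3/2<\beta\le7/2,\\
n^{-3/(2\beta-1)},&\beta\ge7/2.
\end{cases}\tag{1.1}
$$
For every $\beta$, the exponent is more than three times that of Zhang and Yang (2014). No smoothness of $\nu$ is assumed, and three moments replace four. For $\beta\le3/2$ the rate is attained by an explicit estimator that needs no knowledge of the model. For $\beta>3/2$ we use a refined estimator, which needs $K$ and involves a combinatorial search.

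Several related low-frequency results are known. For compound Poisson input with known drift, den Boer and Mandjes (2017) estimate the stationary workload distribution, which equals $1-\psi$, at one point. They obtain mean absolute error $O(n^{-1/2}\log n)$ under differentiability assumptions. Neumann and Reiß (2009) give rates for the Lévy measure in a weighted supremum norm of its Fourier transform, optimal up to logarithms under polynomial decay. Kappus (2014) estimates linear functionals adaptively, and Nickl and Reiß (2012) prove a Donsker theorem for $\beta<1/2$ under regularity conditions on $\nu$. Dedecker et al. (2015) study the analogous deconvolution problem with a known error law. To our knowledge, (1.1) is new. The main difficulty is that for $\beta>3/2$ our argument must use frequencies at which $|\phi|$ is far below the sampling error $n^{-1/2}$.

Some ingredients are borrowed. The Fourier representation of $\psi$ is that of Zhang and Yang (2014), and truncation of the empirical characteristic function at $n^{-1/2}$ goes back to Neumann (1997). Recovering a one-sided function from the real part of its transform is the classical Kramers–Kronig principle. Penalized least squares is used as in Barron et al. (1999). The change of regime at $\beta=7/2$ is of the dense/sparse type found by Donoho et al. (1996), although here the sparse regime carries no logarithm. Lemma 5 is in the spirit of the weak-$\ell^1$ estimate of Cohen et al. (1999), and the lower bounds follow the perturbation method of Fan (1991).

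Section 2 constructs the estimators. Section 3 proves the upper bounds and Section 4 the matching lower bounds.

## 2. The estimator

We write $\mathcal Fv(s)=\int e^{isx}v(x)\,dx$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. Functions on $(0,\infty)$ are extended by zero. The relation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on $K$ and $\beta$ unless stated otherwise. For $K\ge2$ let
$$\mathcal P(K)=\{(c,\nu):\ c\le K,\ m\ge1/K,\ \mu_3\le K\}.$$
On this class $\mu_1,\mu_2\le K$ and $\mathbb E|Z_1|^3\lesssim1$.

### 2.1. Fourier transform of $\psi$

Let $V(x)=\int(y-x)_+\,\nu(dy)$ for $x>0$. Then $V\le\mu_1$ and $\int V=\mu_2/2$, so $\|V\|\lesssim1$. Formulas (2.3) and (2.10) of Zhang and Yang (2014), which follow from the Pollaczek–Khinchine formula, read
$$\mathcal F\psi=\frac ND,\qquad N(s)=\mathcal FV(s)=\int\frac{e^{isx}-1-isx}{(is)^2}\,\nu(dx),\qquad D(s)=m-isN(s).\tag{2.1}$$
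Since $s\operatorname{Im}N(s)\ge0$ and $|sN(s)|\le2\mu_1$, we have
$$m\le|D(s)|\le2K.\tag{2.2}$$
Put
$$R(s)=-\log|\phi(s)|=\int(1-\cos sx)\,\nu(dx).$$
Then $\int_0^\infty V(x)\cos(sx)\,dx=R(s)/s^2$. Thus $m$ and $|\phi|$ determine $\psi$, and no complex logarithm is needed.

**Lemma 1.** *For models in $\mathcal P(K)$ we have $\psi(u)\lesssim u^{-2}$. Any two such models satisfy*
$$\|\psi-\psi'\|\ge\|mV'-m'V\|/(4K^2).$$

**Proof.** By the Pollaczek–Khinchine formula (Huzak et al., 2004, Theorem 3.1), $\psi$ is the tail of a geometric sum with parameter $\mu_1/c$ whose summands have density $\nu(x,\infty)/\mu_1$. This sum has second moment $\mu_3/(3m)+\mu_2^2/(2m^2)$, so Markov's inequality gives the first claim. The second follows from (2.2), Plancherel's theorem and the identity
$$\frac{N'}{D'}-\frac ND=\frac{mN'-m'N}{DD'}.\qquad\square\tag{2.3}$$

### 2.2. Constructing a first estimator

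Let $\widehat R$ be a real estimator of $R$ with $\widehat R(s)/s^2\in L^2(0,\infty)$. Define, in the $L^2$ sense,
$$\widehat V(x)=\frac2\pi\int_0^\infty\cos(sx)\frac{\widehat R(s)}{s^2}\,ds,\qquad x>0.$$
Plancherel's theorem for the cosine transform gives
$$\|\widehat V-V\|^2=\frac2\pi\int_0^\infty(\widehat R-R)^2\,\frac{ds}{s^4}.\tag{2.4}$$
Let $\widehat N$ be $\mathcal F\widehat V$ with its imaginary part set to zero wherever $s\operatorname{Im}\mathcal F\widehat V(s)<0$. Let $\widehat m=n^{-1}\sum_kZ_k$. If $\widehat m\le0$, put $\widehat\psi=0$. Otherwise put
$$\widehat\psi(u)=\Big(0\vee\mathcal F^{-1}\Big[\frac{\widehat N(s)}{\widehat m-is\widehat N(s)}\Big](u)\wedge1\Big)\mathbf 1_{\{0<u\le\sqrt n\}}.\tag{2.5}$$

The first estimator $\widehat\psi_0$ is (2.5) with
$$\widehat R_0(s)=-\log\big(|\widehat\phi(s)|\vee n^{-1/2}\big),\qquad\widehat\phi(s)=\frac1n\sum_{k=1}^ne^{isZ_k}.$$

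### 2.3. Constructing a refined estimator

The refinement rests on two ideas. First, $\nu$ is positive, so its fine structure can matter only where it has substantial mass, and a pilot estimate can locate these places. Second, the infinitely many small claims are best seen in the increments close to $c$, which exponential weighting brings out.

**The refinement step.** Its inputs are a number $b\ge3/2$, a real pilot function $\widetilde V\in L^2(0,\infty)$, and $n\ge50$ increments. It uses constants $C_0,C_1\ge1$ and a power of two $L$, chosen in Proposition 2. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,2]$ and equals one on $[0,1]$.

Put $j_*=\lceil\log\log n\rceil$, $\tau_j=e^{j^2}-1$ for $0\le j\le j_*$, and $\tau_{j_*+1}=n$. Split the sample into blocks of sizes $n_j=\lfloor2^{-j-2}n\rfloor$, $0\le j\le j_*$, and a remaining block of size at least $n/2$. Let $\widehat c$ be the largest increment in the remaining block, and put
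$$\widehat\phi_j(s)=\frac1{n_j}\sum_{k\in\text{block }j}e^{\tau_j(Z_k-\widehat c)+isZ_k}.$$

Let $M_0$ and $M_1$ be the largest powers of two not exceeding $n^{1/(2b+1)}$ and $n^{1/(2b-1)}$. Let $\mathcal M$ be the set of powers of two in $(M_0,M_1]$. For $M\in\mathcal M$ put
$$B_M=(M/2,M],\qquad\|g\|_M^2=M^{-1}\int_{B_M}|g|^2 .$$
On $B_M$ we start from $\widetilde\phi_{j_*+1}(s)=e^{i\widehat cs}$ and define $\widetilde\phi_j$ for $j=j_*,\dots,0$ in turn. Set
$$w=e^{-j^2/8}(M^{2b-1}/n)^{1/2},\qquad h=L^{j+1}/M.$$

*(i) Selection.* Consider the fine cells $I_k=[k/M,(k+1)/M)$ and the coarse cells $J_q=[qh,(q+1)h)$, $k,q\ge0$. For $q\ge2$ let
$$\widetilde A_q=h^{-2}\int\chi''(x/h-q)\widetilde V(x)\,dx,\qquad g_q=1\wedge\{\tau_{j+1}(q+1)h\}.$$
Keep $J_0$, $J_1$, and every $J_q$ with $g_q\widetilde A_q>w$. Let $\mathcal K$ be the set of $k$ such that $I_k$ lies in a kept cell. This set is finite because $\widetilde A_q\to0$.

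*(ii) Fit.* For integer arrays $a=(a_{kl})_{k\in\mathcal K,\,l\ge0}$ with finitely many nonzero entries, put
$$P_a(s)=w\sum_{k,l}a_{kl}\frac{(-2is/M)^l}{l!}e^{-isk/M},\qquad\ell(a)=7|\mathcal K|+\sum_{k,l}(l+1)|a_{kl}|^{1/2}.$$
Let $t_a(s)$ be the projection of $\widetilde\phi_{j+1}(s)e^{P_a(s)}$ onto the disc $\{|z|\le C_0M^{-b}\}$. Define $\widetilde\phi_j=t_{\widehat a}$, where $\widehat a$ minimizes
$$\|\widehat\phi_j-t_a\|_M^2+C_1M^{-2b}w^2\ell(a).$$
A minimizer exists because $\ell$ has finite sublevel sets. Ties are broken by a fixed enumeration.

The output of the step is
$$\widehat R(s)=\begin{cases}\widehat R_0(s),&s\le M_0,\\-\log\big(|\widetilde\phi_0(s)|\vee C_0^{-1}M^{-b}\big),&s\in B_M,\ M\in\mathcal M,\\b\log M_1,&s>M_1.\end{cases}\tag{2.6}$$

**Iteration.** For $50\le n<100$ let $\widehat R^{(n)}=\widehat R_0$. For $n\ge100$, compute $\widehat R^{(\lfloor n/2\rfloor)}$ from the first $\lfloor n/2\rfloor$ increments and take the associated $\widehat V$ as the pilot. Apply the step to the other increments and call the output $\widehat R^{(n)}$.

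**Choice of $b$.** Given $n\ge100$ increments, compute $\widehat\phi$ from the first $\lfloor n/2\rfloor$ of them. Let $\widehat s$ be the smallest power of two in $[2,n]$ with $|\widehat\phi(\widehat s)|\le n^{-1/4}$, or $\widehat s=n$ if there is none. Put
$$b=\frac{\log n}{4\log\widehat s}.$$
From the other increments compute $\widehat R_0$ if $b\le3/2+(\log n)^{-1/2}$, and $\widehat R^{(\lceil n/2\rceil)}$ otherwise. Inserting the result in (2.5) defines the final estimator $\widehat\psi_*$.

## 3. Conditions and convergence rates

For $0\le\beta\le K$ define
$$\Theta(\beta,K)=\Big\{(c,\nu)\in\mathcal P(K):\ \Big|R(s)-\frac\beta2\log(1+s^2)\Big|\le K\ \text{ for all }s\Big\}.$$
Every model covered by parts (1) and (2) of Theorem 1 of Zhang and Yang (2014) lies in such a class.

**Example 1.** A compound Poisson model with $m>0$ and $\mu_3<\infty$ belongs to $\Theta(0,K)$ for large $K$.

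**Example 2.** Let the claims be the sum of a gamma process with shape $\alpha$ per unit time and an independent compound Poisson process, with $m>0$ and $\mu_3<\infty$. If the original sampling interval is $\Delta$, then $\beta=\alpha\Delta$. The two changes of regime in (1.1) occur at $\Delta=3/(2\alpha)$ and $\Delta=7/(2\alpha)$.

We begin with four lemmas.

**Lemma 2.** *For $(c,\nu)\in\mathcal P(K)$, any estimator (2.5) and any event $\Omega$,*
$$\mathbb E\|\widehat\psi-\psi\|^2\lesssim n^{-1}+\mathbb E\big[\|\widehat V-V\|^2\mathbf 1_\Omega\big]+\sqrt n\,\mathbb P(\Omega^c).$$

**Proof.** By construction, $|\widehat N-N|\le|\mathcal F\widehat V-N|$ and $\operatorname{Re}(\widehat m-is\widehat N)\ge\widehat m$. On $\{\widehat m\ge m/2\}$, the algebra in (2.3) gives
$$\Big|\frac{\widehat N}{\widehat m-is\widehat N}-\frac ND\Big|\le\frac2m|\widehat N-N|+\frac2{m^2}|\widehat m-m||N|.$$
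Clipping to $[0,1]$ reduces the error, and $\int_{\sqrt n}^\infty\psi^2\lesssim n^{-3/2}$ by Lemma 1. On this event the loss is therefore at most a constant times $\|\widehat V-V\|^2+(\widehat m-m)^2+n^{-3/2}$. The loss is always $\lesssim\sqrt n$, and Rosenthal's inequality gives $\mathbb P(\widehat m<m/2)\lesssim n^{-3/2}$. $\square$

For $\operatorname{Re}z\ge0$ put $\Phi(z)=\int(1-e^{-zx})\,\nu(dx)$, so that $\mathbb Ee^{-zS_1}=e^{-\Phi(z)}$.

**Lemma 3.** *For $(c,\nu)\in\Theta(\beta,K)$,*
$$\big|\operatorname{Re}\Phi(z)-\beta\log|1+z|\big|\le K,\qquad\operatorname{Re}z\ge0.\tag{3.1}$$
*If $\beta\ge3/2$, then $S_1$ has a density $f$, and $e^{-\tau x}f(x)\le e^K(1+\tau)^{-1/2}$ for $\tau,x\ge0$.*

**Proof.** If $Y$ is standard Cauchy, then $\mathbb E\cos((s+\tau Y)x)=e^{-\tau x}\cos sx$. Tonelli's theorem gives $\operatorname{Re}\Phi(\tau+is)=\mathbb ER(s+\tau Y)$. The same identity holds for the Lévy measure $\beta e^{-x}dx/x$, whose exponent is $\beta\log(1+z)$. Subtracting the two identities proves (3.1). Fourier inversion then yields
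$$e^{-\tau x}f(x)\le\frac{e^K}{2\pi}\int\big((1+\tau)^2+s^2\big)^{-3/4}ds\le e^K(1+\tau)^{-1/2}.\qquad\square$$

**Lemma 4.** *For real $v\in L^2(\mathbb R)$, with a constant depending only on $\chi$,*
$$\sum_{h\in2^{\mathbb Z}}\sum_{q\in\mathbb Z}h^3\Big(h^{-2}\int\chi''(x/h-q)v(x)\,dx\Big)^2\lesssim\int v^2 .$$

**Proof.** Let $G_h(y)=h^{-1}\int\chi''((x-y)/h)v(x)\,dx$. The inner sum equals
$$\sum_qhG_h(qh)^2\le2\int\big(G_h^2+h^2G_h'^2\big)=\frac1\pi\int|\mathcal Fv(s)|^2\,\zeta(hs)\,ds,$$
where $\zeta(t)=(1+t^2)t^4|\mathcal F\chi(t)|^2$. Since $\zeta(t)\lesssim t^4\wedge t^{-4}$, the sum of $\zeta(hs)$ over dyadic $h$ is bounded uniformly in $s$. $\square$

Put $H(t)=t^2\wedge t^{1/2}$ for $t\ge0$.

**Lemma 5.** *Let $\rho$ be a finite measure on $[0,\infty)$. Let $\mathcal D_1,\mathcal D_2,\dots$ be successively finer partitions into intervals, and let $w_{p+1}\ge2w_p>0$. Then*
$$\sum_pw_p\sum_{I\in\mathcal D_p}H\big(\rho(I)/w_p\big)\le6\rho([0,\infty)).$$

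**Proof.** Let $t_p(x)=\rho(I)/w_p$, where $I$ is the cell of $\mathcal D_p$ containing $x$. The left side equals $\int\sum_p\big(t_p(x)\wedge t_p(x)^{-1/2}\big)\rho(dx)$. Since $t_{p+1}\le t_p/2$, the integrand is at most $2+(1-2^{-1/2})^{-1}\le6$. $\square$

The next two propositions treat $\widehat R_0$ and the refinement step.

**Proposition 1.** *For $(c,\nu)\in\mathcal P(K)$ and $n\ge9$,*
$$\mathbb E\big(\widehat R_0(s)-R(s)\big)^2\lesssim\log^2\Big(1+\frac1{\sqrt n|\phi(s)|}\Big),\qquad\mathbb E\int_0^1(\widehat R_0-R)^2\,\frac{ds}{s^4}\lesssim\frac1n.$$

**Proof.** Put $y=\sqrt n|\phi(s)|$ and $\xi=\sqrt n|\widehat\phi(s)-\phi(s)|$, so that $\mathbb E\xi^4\lesssim1$. If $y\le2$, then
$$|\widehat R_0-R|\le\log(2+\xi)+|\log y|,$$
whose second moment is $\lesssim1+\log^2y$. If $y>2$, then
$$|\widehat R_0-R|\le2\xi/y+(\log y)\mathbf 1_{\{\xi>y/2\}},$$
whose second moment is $\lesssim y^{-2}$. This proves the first bound.

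On $[0,1]$ we have $R\le K$. The first bound therefore handles $[s_0,1]$ for any fixed $s_0\in(0,1/2]$, and it remains to treat $(0,s_0)$.

The quantity $1-|\widehat\phi(s)|^2$ is $1-1/n$ times a U-statistic with kernel $1-\cos s(Z_1-Z_2)$ and mean $1-|\phi(s)|^2$. Hence
$$\mathbb E\int_0^1\big(|\widehat\phi|^2-|\phi|^2\big)^2\frac{ds}{s^4}\lesssim\frac1n\,\mathbb E\int_0^\infty\big(1-\cos s(Z_1-Z_2)\big)^2\frac{ds}{s^4}\lesssim\frac{\mathbb E|Z_1-Z_2|^3}n.$$
This suffices on the event $|\widehat\phi(s)|\ge1/3$, where $|\widehat R_0-R|\lesssim\big||\widehat\phi|^2-|\phi|^2\big|$.

If $|\widehat\phi(s)|<1/3$, then at least $n/4$ of the $|Z_k|$ exceed $1/(2s)$. This has probability at most $2^n(Cs^3)^{n/4}\le s^{n/2}$ for $s\le s_0$, provided $s_0$ is small. The error is at most $K+\log n$, so this event contributes at most
$$(K+\log n)^2\int_0^{1/2}s^{n/2-4}\,ds\lesssim n^{-1}.\qquad\square$$

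**Proposition 2.** *Let $A>0$. There are $C_0,C_1,L$, depending only on $K$ and $A$, with the following property. Suppose that $3/2<\beta\le K$, $(c,\nu)\in\Theta(\beta,K)$, $b\ge3/2$ and $|b-\beta|\log n\le A$. For every deterministic pilot $\widetilde V$, the output (2.6) satisfies $\mathbb E\|\widehat V-V\|^2\le C$. For $n\ge n_0$ it also satisfies*
$$\mathbb E\|\widehat V-V\|^2\le Cr_n+\tfrac16\|\widetilde V-V\|^2 .$$
*The constants $C$ and $n_0$ depend only on $K$, $A$ and $\beta$.*

**Proof.** Note that $M^b\asymp M^\beta$ for $1\le M\le n$. Also $M_0\asymp n^{1/(2\beta+1)}$ and $M_1\asymp n^{1/(2\beta-1)}$, so $r_n\asymp M_0^{-4}\vee M_1^{-3}$.

We use (2.4). By Proposition 1, the interval $(0,M_0]$ contributes $\lesssim M_0^{2\beta-3}/n\lesssim r_n$. On $(M_1,\infty)$ we have $|\widehat R-R|\lesssim1+\log(s/M_1)$, which contributes $\lesssim M_1^{-3}\lesssim r_n$. On the bands $B_M$, clipping gives $|\widehat R-R|\lesssim1$ surely. This proves the first assertion.

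It remains to treat the bands for large $n$. In Steps 1–4, the implied constants depend only on $K$ and $A$. In particular, they do not depend on $L$, $j$ or $M$.

*Step 1: the drift.* Let $\delta=n^{-3/(4\beta)}$. Applying (3.1) at $\tau=\delta^{-1}\log n$ gives, for large $n$,
$$\mathbb P(S_1\le\delta)\ge e^{-\Phi(\tau)}-e^{-\tau\delta}\ge n^{-4/5}.$$
Thus $c-\delta\le\widehat c\le c$ except with probability at most $\exp(-n^{1/5}/2)$. The exceptional event is negligible because the error on the bands is bounded. We condition on $\widehat c\in[c-\delta,c]$ from now on. Since $\tau_{j_*}=n^{o(1)}$, we may assume that $\tau_{j_*}\delta\le1$ and $1+\tau_{j_*}\le M_0$.

For $0\le j\le j_*$, the mean of $\widehat\phi_j$ is
$$\phi_j(s)=\exp\{\tau_j(c-\widehat c)+ics-\Phi(\tau_j+is)\},$$
and $\phi_0=\phi$. By (3.1) we can fix $C_0$ so that
$$C_0^{-1}M^{-b}\le|\phi_j(s)|\le C_0M^{-b},\qquad s\in B_M.\tag{3.2}$$
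Define also $\phi_{j_*+1}(s)=\exp\{ics-\Phi(n+is)+\Phi(n)\}$, and put
$$\mathcal E_j=\sum_{M\in\mathcal M}M^{-3}\,\mathbb E\|\widetilde\phi_j/\phi_j-1\|_M^2,\qquad0\le j\le j_*+1.$$
We have
$$|\Phi(n+is)-\Phi(n)|\le s\int xe^{-nx}\nu(dx)\le s\Phi(n)/n.$$
For $s\le M_1\le\sqrt n$ this is bounded, and it is also $\lesssim s\delta$. Hence $|\widetilde\phi_{j_*+1}/\phi_{j_*+1}-1|\lesssim M\delta$ on $B_M$, and
$$\mathcal E_{j_*+1}\lesssim\delta^2/M_0\lesssim n^{-3/(2\beta(2\beta+1))}\,r_n.\tag{3.3}$$

*Step 2: successive ratios.* For $0\le j\le j_*$ we have $\phi_j=\phi_{j+1}e^{\Lambda_j}$, where
$$\Lambda_j(s)=\int e^{-isx}\lambda_j(dx),\qquad\lambda_j(dx)=(e^{-\tau_jx}-e^{-\tau_{j+1}x})\,\nu(dx)+\kappa_j\delta_0(dx).$$
Here $\delta_0$ is the unit mass at zero, $\kappa_j=(\tau_j-\tau_{j+1})(c-\widehat c)$ for $j<j_*$, and $\kappa_{j_*}=\tau_{j_*}(c-\widehat c)-\Phi(n)$. Therefore
$$|\lambda_j|\le\rho_j:=(1\wedge\tau_{j+1}x)\,\nu(dx)+|\kappa_j|\delta_0(dx).$$
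The measure $\rho_j$ does not depend on $M$. By (3.1) and $\log n\le e^{j_*}$,
$$\rho_j([0,\infty))\le2\Phi(\tau_{j+1})+|\kappa_j|\lesssim e^j.\tag{3.4}$$

*Step 3: the fit.* Fix $M$ and $j$, and condition on the blocks with index above $j$. We apply Lemma A.1 in $L^2(B_M)$ with the real inner product associated with $\|\cdot\|_M$. The weights $\ell(a)$ are admissible, because
$$\prod_{l\ge0}\Big(1+2\sum_{p\ge1}e^{-(l+1)\sqrt p}\Big)\le\exp\Big(2\int_0^\infty\frac{dx}{e^{\sqrt x}-1}\Big)=e^{2\pi^2/3}\le e^7.$$

Let $Y(s)=e^{\tau_j(Z_1-\widehat c)+isZ_1}$, so that $|Y|\le e\cdot e^{-\tau_jS_1}$. Let $g$ be a difference of two candidates. Lemma 3 and Plancherel's theorem give
$$\mathbb E\langle g,Y\rangle^2\lesssim M^{-1}e^{-j^2/2}\|g\|_M^2 .$$
Since the candidates are clipped, $b\ge3/2$ and $M\ge e^{j^2}$, we also have
$$|\langle g,Y\rangle|\lesssim M^{-b}\le M^{-1}e^{-j^2/2}.$$
Finally,
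$$M^{-1}e^{-j^2/2}/n_j\lesssim M^{-1}e^{-j^2/4}/n=M^{-2b}w^2.$$
So Lemma A.1 applies once $C_1$ is fixed large enough.

Put $x=\widetilde\phi_{j+1}/\phi_{j+1}-1$ and $y=P_a-\Lambda_j$. Then $t_a$ is the projection of $\phi_j(1+x)e^y$ onto a disc containing $\phi_j$. We claim that
$$|t_a-\phi_j|\lesssim M^{-b}(|x|+|y|).$$
If $|x|+|y|\le1$, this holds because the projection is a contraction. Otherwise it holds because the disc has radius $C_0M^{-b}$. With (3.2), Lemma A.1 now gives, for every $a$,
$$\mathbb E\Big\|\frac{\widetilde\phi_j}{\phi_j}-1\Big\|_M^2\lesssim\mathbb E\Big\|\frac{\widetilde\phi_{j+1}}{\phi_{j+1}}-1\Big\|_M^2+\|P_a-\Lambda_j\|_M^2+w^2\ell(a).\tag{3.5}$$

To choose $a$, expand the exponential in each fine cell:
$$\Lambda_j(s)=\sum_{l\ge0}\frac{(-is/M)^l}{l!}\sum_{k\ge0}\theta_{kl}e^{-isk/M},\qquad\theta_{kl}=\int_{I_k}(Mx-k)^l\lambda_j(dx).$$
Here $|\theta_{kl}|\le\rho_j(I_k)$. For $k\in\mathcal K$, let $a_{kl}$ be $\theta_{kl}/(2^lw)$ rounded towards zero. The error in $\theta_{kl}$ is at most $2^lw$ for $k\in\mathcal K$, and at most $\rho_j(I_k)$ for $k\notin\mathcal K$. Apply Parseval's identity on $(0,2\pi M)$ for each $l$, and then the triangle inequality in $l$. This gives
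$$\|P_a-\Lambda_j\|_M^2\lesssim w^2|\mathcal K|+\sum_{k\notin\mathcal K}\rho_j(I_k)^2 .\tag{3.6}$$
Moreover $a_{kl}=0$ unless $\rho_j(I_k)\ge2^lw$, so
$$\ell(a)\lesssim|\mathcal K|+\sum_kH\big(\rho_j(I_k)/w\big).\tag{3.7}$$

*Step 4: the selection.* For $q\ge2$, integrating by parts twice gives
$$A_q:=\int\chi(x/h-q)\,\nu(dx)=h^{-2}\int\chi''(x/h-q)V(x)\,dx.$$
Put $e_q=|\widetilde A_q-A_q|$. Since $(q-1)/(q+1)\ge1/3$,
$$\rho_j(J_q)\le g_qA_q\le3\sum_{|q'-q|\le1}\rho_j(J_{q'}).$$
If $J_q$ is not kept, then $\rho_j(J_q)\le w+e_q$, and hence
$$\rho_j(J_q)\le(\rho_j(J_q)\wedge w)+e_q .$$
If $J_q$ is kept and $q\ge2$, then $w\le g_qA_q+e_q$, and hence
$$w\le3\sum_{|q'-q|\le1}(\rho_j(J_{q'})\wedge w)+e_q .$$
Square these inequalities and sum over $q$. Each coarse cell contains $L^{j+1}$ fine cells, and $(t\wedge1)^2\le H(t)$. We obtain
$$w^2|\mathcal K|+\sum_{k\notin\mathcal K}\rho_j(I_k)^2\lesssim L^{j+1}\Big\{w^2+w^2\sum_qH\big(\rho_j(J_q)/w\big)+\sum_{q\ge2}e_q^2\Big\}.\tag{3.8}$$

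We now multiply by $M^{-3}$ and sum over $M\in\mathcal M$, keeping $j$ fixed. When $M$ doubles, both partitions are refined and $w$ at least doubles. Also $w\le1$. The quantity $M^{-3}w$ is a constant times a power of $M$, so its values at the ends of the range give
$$\max_{M\in\mathcal M}M^{-3}w\lesssim e^{-j^2/8}r_n.$$
By Lemma 5 and (3.4),
$$\sum_MM^{-3}w^2\Big\{1+\sum_kH\big(\rho_j(I_k)/w\big)+\sum_qH\big(\rho_j(J_q)/w\big)\Big\}\lesssim e^{j-j^2/8}r_n.$$
Since $M^{-3}=L^{-3(j+1)}h^3$, Lemma 4 gives
$$\sum_MM^{-3}\sum_{q\ge2}e_q^2\lesssim L^{-3(j+1)}\|\widetilde V-V\|^2.$$
Combining these bounds with (3.5)–(3.8), we find $C_2=C_2(K,A)\ge1$ such that
$$\mathcal E_j\le C_2\Big\{\mathcal E_{j+1}+L^{j+1}e^{j-j^2/8}r_n+L^{-2(j+1)}\|\widetilde V-V\|^2\Big\}.\tag{3.9}$$

*Step 5: conclusion.* Iterating (3.9) gives
$$\mathcal E_0\le C_2^{j_*+1}\mathcal E_{j_*+1}+r_n\sum_{j\ge0}(C_2L)^{j+1}e^{j-j^2/8}+\|\widetilde V-V\|^2\sum_{j\ge0}(C_2/L^2)^{j+1}.$$
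The factor $C_2^{j_*+1}$ grows at most like a power of $\log n$, so the first term is $O(r_n)$ by (3.3). The first series converges for every $L$.

By (3.2), $|\widehat R-R|\le C_0^2|\widetilde\phi_0/\phi-1|$ on $B_M$. The bands therefore contribute at most $C_3\mathcal E_0$ to the expectation of (2.4), where $C_3=32C_0^4/\pi$. Choosing $L^2\ge12C_2C_3$ makes the coefficient of $\|\widetilde V-V\|^2$ at most $1/6$. $\square$

We can now prove the main result.

**Theorem 1.** (1) *For $(c,\nu)\in\mathcal P(K)$ and $n\ge9$,*
$$\mathbb E\|\widehat\psi_0-\psi\|^2\lesssim\frac1n+\int_1^\infty\log^2\Big(1+\frac1{\sqrt n|\phi(s)|}\Big)\frac{ds}{s^4}.\tag{3.10}$$
*On $\Theta(\beta,K)$ the right side is $O(r_n(\beta))$ if $\beta\le3/2$, and $O(n^{-3/(2\beta)})$ if $\beta>3/2$.*

(2) *The constants in $\widehat\psi_*$ can be chosen depending only on $K$ so that, for every $\beta\in[0,K]$,*
$$\sup_{\Theta(\beta,K)}\mathbb E\|\widehat\psi_*-\psi\|^2\lesssim r_n(\beta),\qquad n\ge100.$$

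**Proof.** (1) Lemma 2, (2.4) and Proposition 1 give (3.10). For $\beta<3/2$ the integral is $\lesssim n^{-1}\int_1^\infty s^{2\beta-4}ds\lesssim n^{-1}$. For $\beta\ge3/2$, split it at $s_n=n^{1/(2\beta)}$ to get the bound
$$n^{-1}\int_1^{s_n}s^{2\beta-4}\,ds+\int_{s_n}^\infty\big(1+\log(s/s_n)\big)^2\frac{ds}{s^4}.$$
This has the stated order.

(2) The loss is always $\lesssim\sqrt n$, so we may assume that $n$ is large. Let $\Omega$ be the event that the first half of the sample satisfies $|\widehat\phi(s)-\phi(s)|\le n^{-1/4}/2$ at all powers of two in $[1,n]$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\lesssim n^{-2}$.

Suppose that $\Omega$ holds and that the threshold defining $\widehat s$ is reached. Then
$$|\phi(\widehat s)|\le\tfrac32n^{-1/4},\qquad|\phi(\widehat s/2)|\ge\tfrac12n^{-1/4},$$
where for $\widehat s=2$ the second inequality follows from $|\phi(1)|\ge e^{-K}$. Since $|R(s)-\beta\log s|\le2K$ for $s\ge1$, we obtain
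$$\big|\beta\log\widehat s-\tfrac14\log n\big|\le C(K).$$
Hence $\log\widehat s\ge(\log n)/(8K)$, and $|b-\beta|\log n\le A$ for some $A=A(K)$. If the threshold is not reached, then $b=1/4$ and $\beta\le1/4+C(K)/\log n$.

Thus, on $\Omega$ and for large $n$, the refined estimator is used exactly when $\beta>3/2$. For $\beta\le3/2$ the claim follows as in part (1).

Let $\beta>3/2$ and condition on the first half of the sample, with $\Omega$ holding. The inequality $|b-\beta|\log p\le A$ holds for every sample size $p\le n$. Let $\epsilon_p$ be the risk (2.4) of $\widehat R^{(p)}$. Propositions 1 and 2 show that $\epsilon_p\le C$ for all $50\le p\le n$. Each pilot is independent of the increments used in the following step, so for $p$ above a fixed threshold,
$$\epsilon_p\le Cr_p+\tfrac16\epsilon_{\lfloor p/2\rfloor}.$$
Since $r_{\lfloor p/2\rfloor}\le3r_p$, it follows that
$$\frac{\epsilon_p}{r_p}\le C+\frac12\,\frac{\epsilon_{\lfloor p/2\rfloor}}{r_{\lfloor p/2\rfloor}}.$$
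By induction, $\epsilon_p\lesssim r_p$ for $50\le p\le n$. Lemma 2 completes the proof. $\square$

**Remark 1.** The bound (3.10) also applies to Class III when there is no Brownian component. Suppose that $R(s)\asymp s^\alpha$ for large $s$. Then $\alpha<1$, because $\int_0^\infty R(s)s^{-2}ds=\pi\mu_1/2$ is finite. Splitting (3.10) at a small multiple of $(\log n)^{1/\alpha}$ gives the rate $(\log n)^{-(3-2\alpha)/\alpha}$, in place of $(\log n)^{-1/\alpha}$ in Zhang and Yang (2014). We make no optimality claim for this case, and we do not treat models with a Brownian component.

## 4. Lower bounds

**Theorem 2.** *Let $\beta\ge0$ and $K\ge2\beta+2$. For all large $n$,*
$$\inf_{\widehat\psi}\ \sup_{\Theta(\beta,K)}\mathbb E\|\widehat\psi-\psi\|^2\gtrsim r_n(\beta),$$
*where the infimum is over all estimators based on $Z_1,\dots,Z_n$. The bound remains true if the premium rate is known to equal $\beta+1$.*

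**Proof.** Take $c=\beta+1$ and $\nu=\beta e^{-x}dx/x+\eta$, where $\eta$ is a positive measure on $[1,2]$ with mass at most $1/4$. Then $m\ge1/2$, $\mu_3\le2\beta+2$, and
$$0\le R(s)-\frac\beta2\log(1+s^2)\le\frac12.$$
All these models belong to $\Theta(\beta,K)$. For any finite family of them, replacing $\widehat\psi$ by the nearest ruin probability in the family at most doubles the error. It therefore suffices to consider estimators with values in the family.

*The case $\beta<3/2$.* Take $\eta=a\delta_1$ and $\eta'=a'\delta_1$, with $a=1/8$ and $a'=a+1/(8\sqrt n)$. The $\chi^2$ divergence between the two samples is at most that between the corresponding samples of Poisson counts, which is $e^{1/8}-1$. Since $m'<m$,
$$mV'(x)-m'V(x)\ge m(a'-a)(1-x)_+.$$
Lemma 1 gives $\|\psi-\psi'\|^2\gtrsim n^{-1}$, and Assouad's inequality with one coordinate proves the claim.

*The case $\beta\ge3/2$.* Fix an integer $r>\beta$. Let $\omega$ be a real $C^2$ orthonormal wavelet with support in $[0,T]$, $T\in\mathbb N$, and at least $r$ vanishing moments (Daubechies, 1992, Chapters 6 and 7). Put
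$$\kappa=\int(\omega'')_+=\int(\omega'')_-,\qquad p^\pm=(\omega'')_\pm/\kappa.$$
These two probability densities have the same moments of order less than $r$.

For a power of two $M\ge2T$ and an integer $k\in[M,2M-T]$, put $p^\pm_{M,k}(x)=Mp^\pm(Mx-k)$. These densities are supported in $[1,2]$. Given a finite set $\mathcal I$ of such pairs and signs $e\in\{+,-\}^{\mathcal I}$, let
$$\eta_e(dx)=\sum_{(M,k)\in\mathcal I}a_M\,p_{M,k}^{e_{M,k}}(x)\,dx,\qquad a_M=\varepsilon M^{\beta-1/2}n^{-1/2}.$$
We shall choose $\mathcal I$ and $\varepsilon$ so that the total mass is at most $1/4$.

All these models have the same $m$. Changing one sign changes $V$ by $\pm\kappa^{-1}a_MM^{-1}\omega(Mx-k)$. By orthonormality and Lemma 1,
$$\|\psi_e-\psi_{e'}\|^2\gtrsim\sum_{(M,k)\in\mathcal I}a_M^2M^{-3}\,\mathbf 1\{e_{M,k}\ne e'_{M,k}\}.\tag{4.1}$$

Consider two models that differ only at $(M,k)$. Write $a=a_M$, and let $\gamma(x)=x^{\beta-1}e^{-x}/\Gamma(\beta)$ for $x>0$. The two laws of $S_1$ are obtained by convolving one common law with
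$$f^\pm=e^{-a}\sum_{l\ge0}\frac{a^l}{l!}\,\gamma*(p^\pm_{M,k})^{*l}\ \ge\ e^{-a}\gamma .$$
Put $\|g\|_\gamma^2=\int_0^\infty g^2/\gamma$. Convolution does not increase the $\chi^2$ divergence, so the divergence for one observation is at most $e^a\|f^+-f^-\|_\gamma^2$.

Since $\gamma(x+y)\ge e^{-y}\gamma(x)$ for $x,y>0$, a shift to the right by $y$ multiplies $\|\cdot\|_\gamma$ by at most $e^{y/2}$. The difference of the two $l$th convolution powers equals $p^+_{M,k}-p^-_{M,k}$ convolved with a sum of $l$ probability measures on $[0,2(l-1)]$. Hence
$$\|f^+-f^-\|_\gamma\le\sum_{l\ge1}\frac{a^l}{l!}\,l\,e^{l-1}\|g\|_\gamma\lesssim a\|g\|_\gamma,\qquad g=\gamma*(p^+_{M,k}-p^-_{M,k}).$$

Write $t=x-k/M$. Then $g(x)=0$ for $t<0$, and $|g(x)|\lesssim M^{1-\beta}$ for $0\le t\le2T/M$. For $t>2T/M$, Taylor's formula and the matching moments give
$$|g(x)|\lesssim M^{-r}\big(t^{\beta-1-r}+t^{\beta-1}\big)e^{-t}.$$
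For $t\ge0$ we have $x\ge1$, so $1/\gamma(x)\lesssim e^t$. Integration yields $\|g\|_\gamma^2\lesssim M^{1-2\beta}$.

The divergence for one observation is thus $\lesssim a_M^2M^{1-2\beta}=\varepsilon^2/n$. For small $\varepsilon$, the divergence between the two samples is at most $e-1$. By (4.1) and Assouad's inequality, the minimax risk is at least a constant times
$$\frac{\varepsilon^2}n\sum_{(M,k)\in\mathcal I}M^{2\beta-4}.\tag{4.2}$$

For each $M$ there are between $M/2$ and $M$ admissible values of $k$. We make three choices of $\mathcal I$.

* For $\beta=3/2$, take all pairs with $2T\le M\le n^{1/4}$. Then (4.2) has order $n^{-1}\log n$.
* For $3/2<\beta\le7/2$, take one $M\asymp n^{1/(2\beta+1)}$ and all admissible $k$. Then (4.2) has order $n^{-4/(2\beta+1)}$.
* For $\beta>7/2$, take one $M\asymp n^{1/(2\beta-1)}$ and one $k$. Then (4.2) has order $n^{-3/(2\beta-1)}$.

In each case $\sum_{\mathcal I}a_M\lesssim\varepsilon$, so the mass constraint holds for a small fixed $\varepsilon$. $\square$

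**Remark 2.** Theorems 1 and 2 together establish (1.1). The constructions also explain the transition at $\beta=7/2$. Below it, the least favourable alternatives spread many small perturbations over an interval of claim sizes. Above it, a single narrow cluster of claim sizes is least favourable.

## Appendix A. Useful inequalities

The first three inequalities can be found in Boucheron et al. (2013). In them, $\xi_1,\dots,\xi_n$ are i.i.d. centred real variables with average $\bar\xi$.

*Bernstein's inequality.* If $|\xi_1|\le B$ and $\mathbb E\xi_1^2\le v$, then for $x>0$,
$$\mathbb P\Big(\bar\xi>\sqrt{2vx/n}+\frac{Bx}{3n}\Big)\le e^{-x}.$$

*Hoeffding's inequality.* If $|\xi_1|\le B$, then $\mathbb P(|\bar\xi|>t)\le2e^{-nt^2/(2B^2)}$.

*Rosenthal's inequality.* For $p\ge2$, $\mathbb E|\bar\xi|^p\le C_p\,n^{-p/2}\,\mathbb E|\xi_1|^p$.

*Assouad's inequality* (see Tsybakov, 2009, Section 2.7). Let $\mathbb P_e$, $e\in\{+,-\}^{\mathcal I}$, be laws such that any two differing in one coordinate have $\chi^2$ divergence at most $2$. For any estimator $\widehat e$ and any weights $d_\iota\ge0$,
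$$\max_e\mathbb E_e\sum_\iota d_\iota\mathbf 1\{\widehat e_\iota\ne e_\iota\}\ge\frac18\sum_\iota d_\iota .$$
Indeed, neighbouring laws are at total variation distance at most $2^{-1/2}$. Under a uniform prior on $e$, each coordinate is therefore estimated wrongly with probability at least $(1-2^{-1/2})/2$.

The following oracle inequality is standard in form; compare Barron et al. (1999).

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. bounded random elements of a separable real Hilbert space with norm $|\cdot|$. Denote their mean by $y$ and their average by $\bar Y$. Let $(t_a)$ be a countable family with weights satisfying $\sum_ae^{-\ell(a)}\le1$. Suppose that every difference $g=t_{a'}-t_a$ satisfies*
$$\mathbb E\langle g,Y_1\rangle^2\le v|g|^2,\qquad|\langle g,Y_1\rangle|\le v.$$
*If $\lambda\ge10v/n$ and $\widehat a$ minimizes $|\bar Y-t_a|^2+\lambda\ell(a)$, then for every $a$,*
$$\mathbb E|t_{\widehat a}-y|^2\le3|t_a-y|^2+2\lambda(\ell(a)+1).$$

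**Proof.** Fix $a$ and $x>0$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, all $a'$ satisfy
$$2\langle t_{a'}-t_a,\bar Y-y\rangle\le\tfrac14|t_{a'}-t_a|^2+\lambda(x+\ell(a')).$$
By the definition of $\widehat a$,
$$|t_{\widehat a}-y|^2\le|t_a-y|^2+2\langle t_{\widehat a}-t_a,\bar Y-y\rangle+\lambda\ell(a)-\lambda\ell(\widehat a).$$
Combine these with $|t_{\widehat a}-t_a|^2\le2|t_{\widehat a}-y|^2+2|t_a-y|^2$. On the same event,
$$|t_{\widehat a}-y|^2\le3|t_a-y|^2+2\lambda(\ell(a)+x).$$
Integrating this tail bound proves the lemma. $\square$
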